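# The Best Channel Allocation Game for a Given Coherence Time in Dense Rayleigh Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Utility design for channel allocation is motivated by the short coherence time of wireless channels, yet designs are usually judged by their equilibria alone. We determine what a design can achieve when its equilibrium must be reached in time. We consider $K$ resource elements shared by $N\sim\ell K\ln K$ users, with equal powers, i.i.d. Rayleigh direct and cross gains, and interference treated as noise. In each round a user transmits on at most one element and senses all of them. For every $\ell>0$ and $\tau\in[0,1]$, we find the largest asymptotic mean rate of an approximate pure equilibrium reachable in $K^\tau$ rounds, over all monotone utilities and all learning rules, including coordinated ones. It is attained, with coordinated learning, by the $M$-best game of Bistritz and Leshem. It equals the centralized optimum exactly when $\tau\ge\tau^*=1-\ell(1-e^{-1/\ell})$. For every $\tau<\tau^*$, a protocol that does not seek an equilibrium does strictly better. Finally, we determine the optimal rate over all protocols with $K^{o(1)}$ rounds. It is achieved in $\lceil\ln^2K\rceil$ rounds without communication between users.

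**Index Terms**—Channel allocation, coherence time, utility design, random games, frequency reuse.

## I. Introduction

A channel allocation is useful only as long as the channel gains stay as they were measured. Bistritz and Leshem [1] observed that a large network may be unable to collect its gains within this time, and asked what is achievable in that case. The benchmark they proposed is the worst Nash equilibrium of the best designed game. They introduced the $M$-Frequency-Selective Interference Game (M-FSIG), in which a user seeks the least interference among its $M$ best resource elements (REs). With as many users as REs, they proved that all its pure equilibria are asymptotically optimal.

Time does not appear in that theorem, and convergence is supported in [1] by simulations. This leaves two questions. Which game is best when its equilibrium has to be reached within the coherence time? And is an equilibrium the right target at all?

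We answer both for monotone utilities in a network with i.i.d. Rayleigh gains, $K$ REs and about $\ell\ln K$ users per RE. At this load an RE can carry a sum-rate of order $\ln K$, the largest possible order, while each user keeps a constant rate. With one user per RE the sum-rate is only of order $\ln\ln K$. Our channel law is more special than that of [1], and our load is higher.

The difficulty comes from an asymmetry of sensing. A receiver learns in one round what it would suffer on every RE. The harm that a transmitter would cause on an RE is learned only by trying that RE.

### A. Contributions of this paper

*1) Utility design with a deadline.* Utility design [1], [5] usually optimizes the price of anarchy. Theorem IV.1 gives the exact tradeoff $F(\tau)$ between the mean rate of an approximate equilibrium and the number $K^\tau$ of rounds available to reach it. The converse covers every monotone utility and every learning rule, even with unlimited communication and computation. For $0<\tau\le\tau^*$ the M-FSIG with $M=K^{\tau+o(1)}$ attains it, using a coordinator. In particular, no equilibrium of a monotone game that is reachable in $K^{o(1)}$ rounds is asymptotically better than letting each user take its best RE and ignore interference.

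*2) Time to equilibrium in a random game.* Approximate best-response dynamics are known to converge in a geometric model without fading, where interference at equilibrium is negligible [2]. Lower bounds for general dynamics are known for specially constructed games, through communication complexity [6], [7]. Our bound holds for a typical network with free communication, and its exponent is exact.

The closest mathematical problems are finding cliques with few edge queries [8], [9] and finding dense submatrices online [10]. Here a query reveals a whole row of a directed array, and each user may trade direct gain against interference differently. Our proof uses the planting idea of Achlioptas and Coja-Oghlan [11] and the standard truncated second moment method.

*3) An optimal protocol without communication.* For a single Rayleigh channel, Ebrahimi, Maddah-Ali and Khandani [3] proved that throughput is logarithmic in the number of links. In our notation, Ebrahimi and Khandani [4] obtained the upper bound $1/\ell$ on the common rate and the decentralized rate $\ln(1+1/\ell)$. They also gave a centralized scheme, based on cliques among links with strong direct gains, that comes close to their bound. The first stage of our equilibrium construction refines that scheme.

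Theorem V.1 shows that the limit for protocols with $K^{o(1)}$ rounds lies strictly between these two rates, and that it is achieved without communication. For $\ell=1$ the mean rates in nats are as follows.

| Equilibria of monotone games, $K^{o(1)}$ rounds | All protocols, $K^{o(1)}$ rounds | Centralized optimum | $\tau^*$ |
|---|---|---|---|
| $\ln2\approx0.69$ | $\approx0.81$ | $1$ | $1/e$ |

### B. Outline

Section II describes the network and the protocols. Section III defines monotone games and collects basic estimates. Section IV identifies the best game for each coherence time. Section V treats protocols that do not seek an equilibrium. Section VI concludes, and the longer proofs are in the appendices.

## II. System Model

There are $N$ transmitter-receiver pairs, called users, and $K$ REs. Write
$$\Lambda=\ln K,\qquad L=N/K .$$
We let $K\to\infty$ with $L/\Lambda\to\ell\in(0,\infty)$. An event holds with high probability (w.h.p.) if its probability tends to one. Constants may depend on $\ell$.

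### A. Channel Gain Assumptions

On RE $k$, the direct power gain of user $n$ is $g_{n,k}$. The power gain from transmitter $m$ to receiver $n\ne m$ is $G_{m,n,k}$. All gains are independent exponential variables of mean one, and they are fixed in time. Transmit powers equal one, and the noise power is a constant $\nu>0$.

An allocation $\mathbf a$ gives each user an RE $a_n$ or leaves it silent. The *load* of an RE is the number of users on it. User $n$ senses on RE $k$ the interference
$$I_{n,k}=\sum_{m\ne n:\ a_m=k}G_{m,n,k}.$$

**Definition II.1 (Protocol).** In each round of a $T$-round protocol, every transmitter uses one RE or is silent, and every receiver measures its interference on all REs. The protocol then outputs an allocation. All decisions may be made by a randomized coordinator that knows all direct gains and all earlier measurements. Cross gains are learned in no other way.

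This is the sensing model of [1] with free communication added. It includes best-response dynamics and the modified fictitious play of [1].

In our converses we give the coordinator more. The first transmission of user $m$ on RE $k$ is a *probe*, and it reveals the whole row $(G_{m,n,k})_{n\ne m}$. Counting the output as one more round, there are at most $(T+1)N$ probes. Hence all but $K/\Lambda$ REs receive at most
$$Q=\lceil (T+1)L\Lambda\rceil \tag{1}$$
probes. This is the only use of the time limit, so the converses also cover asynchronous dynamics with $T$ moves per user on average.

### B. Performance

Interference is treated as noise. An active user has rate
$$R_n=\ln\Big(1+\frac{g_{n,a_n}}{\nu+I_{n,a_n}}\Big),$$
and a silent user has rate zero. The objective is the mean rate $\bar R=\frac1N\sum_nR_n$.

## III. Monotone Frequency-Selective Interference Games

As in [1], a game gives user $n$ a utility $u_n(k,I_{n,k})$. The function $u_n$ may depend on all direct gains of user $n$, and it may differ between users.

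**Definition III.1.** A game is *monotone* if every $u_n(k,I)$ is nonincreasing in $I$ and the following holds for every interference vector. If $g_{n,k'}>g_{n,k}$ and $I_{n,k'}<I_{n,k}$ for some $k'$, then $k$ is not a best response of user $n$.

The game whose utility is the rate is monotone. So is the M-FSIG, whose utility is $\ln(1+g_n^{[M]}/(\nu+I))$ on the $M$ REs of largest direct gain and zero elsewhere. Here $g_n^{[M]}$ is the $M$-th largest direct gain of user $n$. We call these $M$ REs the user's *list*.

Utilities have no common scale, so we measure approximation by a margin on the interference.

**Definition III.2.** An allocation is an *$\varepsilon$-PNE* if every user $n$ is active and
$$u_n\big(a_n,(1-\varepsilon)I_{n,a_n}\big)\ge u_n(k,I_{n,k})\qquad\text{for all }k\ne a_n .$$

In a monotone game, every exact pure Nash equilibrium is an $\varepsilon$-PNE. In the M-FSIG, the definition says that $a_n$ is in the list and that no other RE in the list has interference below $(1-\varepsilon)I_{n,a_n}$.

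### A. The Tradeoff Function

Let
$$\psi(y)=y-1-\ln y,\qquad \psi_-(y)=\psi(\min\{y,1\}),\qquad \psi_+(y)=\psi(\max\{y,1\}).$$
For $\beta\ge0$, let $\mu(\beta)\in(0,1]$ solve $\psi(\mu)=\beta$. For $\alpha,\beta\ge0$ define
$$\rho(\alpha,\beta)=\alpha+\beta-\psi_+\big(\alpha+\mu(\beta)\big).$$
The identity $\ln(1+\alpha/y)=\alpha+\psi(y)-\psi(\alpha+y)$ gives
$$\ln(1+\alpha/y)\le\rho\big(\alpha,\psi_-(y)\big),\qquad\text{with equality if } y\le1\le\alpha+y. \tag{2}$$

The function $\mu$ is convex and decreasing. The function $\psi_+$ is convex with slope in $[0,1)$. Therefore:

- $\rho$ is jointly concave and nondecreasing in $\alpha$;
- $\rho(\alpha,\beta)-\beta$ is nondecreasing in $\beta$;
- for fixed $\alpha+\beta$, $\rho$ is nondecreasing in $\beta$.

For $\tau\in[0,1]$ put $F(\tau)=\rho\big((1-\tau)/\ell,\ \tau/\ell\big)$. The quantity $(1-\tau)/\ell+\mu(\tau/\ell)$ decreases strictly in $\tau$, and it equals one at
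$$\tau^*=1-\ell(1-e^{-1/\ell})\in(0,1).$$
Hence
$$F(\tau)=\begin{cases}\ln\Big(1+\dfrac{1-\tau}{\ell\,\mu(\tau/\ell)}\Big),&\tau\le\tau^*,\\[2mm] 1/\ell,&\tau\ge\tau^*.\end{cases} \tag{3}$$
The function $F$ is continuous and strictly increasing on $[0,\tau^*]$, with $F(0)=\ln(1+1/\ell)$.

### B. Two Properties of All Allocations

Fix an RE $k$ and a set $S$ of $s\ge2$ users. For any user $n$ let $I_n(S)=\sum_{m\in S\setminus\{n\}}G_{m,n,k}$. For $n\in S$ define
$$d_n=\frac{g_{n,k}}{\Lambda},\qquad c_n=\frac{s-1}{\Lambda}\,\psi_-\Big(\frac{I_n(S)}{s-1}\Big).$$
A direct gain this large has probability $K^{-d_n}$, and an interference this small has probability about $K^{-c_n}$. If $S$ is the set of users on $k$, then (2) gives
$$R_n\le\rho\Big(\frac{d_n\Lambda}{s-1},\frac{c_n\Lambda}{s-1}\Big)\le\frac{(d_n+c_n)\Lambda}{s-1}. \tag{4}$$

**Lemma III.3.** W.h.p., every RE and every set $S$ of size $s\ge\sqrt\Lambda$ satisfy
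$$\sum_{n\in S}(d_n+c_n)\le(1+2/\sqrt\Lambda)\,s .$$
Moreover, in every allocation each RE carries a sum-rate of at most $(1+o(1))\Lambda$, and of $o(\Lambda)$ if its load is below $\sqrt\Lambda$. In particular $\bar R\le1/\ell+o(1)$.

**Lemma III.4.** W.h.p., in every allocation all but $N/\Lambda^2$ users $n$ are *typical* in the following sense. Let $1\le m\le3L$ be an integer such that at least $K/\Lambda$ REs have load at most $m$. Let $x\ge0$ and $y\in(0,1]$ satisfy
$$x+m\psi(y)\le\Lambda-8\ln\Lambda .$$
Then some RE $k\ne a_n$ has $g_{n,k}>x$ and $I_{n,k}<my$.

*Proof.* Both lemmas are proved in Appendix A. ∎

## IV. The M-FSIG Is the Best Monotone Game for Every Coherence Time

**Theorem IV.1 (Equilibrium Main Theorem).** Consider the model of Section II and fix $\tau\in[0,1]$.

1. For every $\eta>0$ there is an $\varepsilon>0$ with the following property. For any monotone games and any protocols with $T\le K^{\tau+o(1)}$ rounds, the probability that the output is an $\varepsilon$-PNE with $\bar R>F(\tau)+\eta$ tends to zero.
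2. Let $\tau>0$, $\sigma=\min\{\tau,\tau^*\}$, $M=\lfloor K^\sigma/(2L)\rfloor$ and $\varepsilon\in(0,1/2]$. W.h.p. every $\varepsilon$-PNE of the M-FSIG has $\bar R\ge F(\tau)-2\varepsilon$. A coordinated protocol with at most $K^\tau$ rounds outputs one w.h.p.

For $\tau=0$ the value $F(0)$ is attained with $M=1$. Each user then has direct gain at least $(1-o(1))\Lambda$, the mean interference is $(1+o(1))L$, and the rate is convex in the interference.

Since $F$ is strictly increasing up to $\tau^*$, the theorem determines the convergence exponent of the M-FSIG.

**Corollary IV.2.** Let $0<\sigma\le\tau^*$ and $M=\lfloor K^\sigma/(2L)\rfloor$. For every $\varepsilon>0$, an $\varepsilon$-PNE of the M-FSIG can be reached w.h.p. in $K^\sigma$ rounds. For every $\tau<\sigma$ and all small enough $\varepsilon$, every protocol with $K^\tau$ rounds fails w.h.p. to reach one.

The idea of the converse is as follows. By Lemma III.4, a typical user with $d_n+c_n$ noticeably below one has an RE that is better in both respects. So at equilibrium $d_n+c_n$ is at least nearly one, whatever the monotone utility is. The designer controls only how each user divides this sum. Direct gains are known in advance, but low interference has to be found by probing. The next theorem shows that $K^\tau$ probes limit the average of $c_n$ to $\tau$.

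**Theorem IV.3.** Fix $\tau\in[0,1]$ and $\eta\in(0,1)$. There is an $\varepsilon_0>0$ such that the following holds on a single RE. Consider any strategy that knows the direct gains and adaptively makes at most $Q\le K^{\tau+o(1)}$ probes. With probability $1-o(1)$, uniformly over strategies, every set $S$ of probed users with
$$\sqrt\Lambda\le|S|\le\Lambda^2,\qquad d_n+c_n\ge1-\varepsilon_0\ \text{ for all }n\in S$$
satisfies $\sum_{n\in S}d_n\ge(1-\tau-\eta)|S|$.

*Proof.* See Appendix B. ∎

The second ingredient is the existence of equilibria.

**Theorem IV.4.** Let $\sigma\in(0,1)$, $M=K^{\sigma+o(1)}$ and $\varepsilon\in(0,1/2]$. W.h.p. the M-FSIG has an $\varepsilon$-PNE in which all loads are at most $(1+\varepsilon)L$ and every user has
$$g_{n,a_n}\ge(1-\sigma-o(1))\Lambda,\qquad I_{n,a_n}\le(1+\varepsilon)L\,\mu(\sigma/\ell).$$

*Proof.* See Appendix C. ∎

For such $M$, Chernoff bounds show that w.h.p. every user $n$ satisfies
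$$\{k:g_{n,k}\ge\ln(2K/M)\}\subseteq\text{list of }n\subseteq\{k:g_{n,k}\ge\ln(K/(2M))\}. \tag{5}$$
They also show that the last set has at most $3M$ elements, and that every RE lies in at most $2ML$ lists.

### A. Proof of the Converse

Since $F$ is continuous, it suffices to prove the bound $F(\min\{1,\tau+\eta\})+o(1)$ for each $\eta\in(0,1)$. Take $\varepsilon_0$ from Theorem IV.3 and put $\varepsilon=\min\{1/2,\varepsilon_0/(30\ell)\}$. Suppose that the output is an $\varepsilon$-PNE.

Let $m$ be the least positive integer such that at least $K/\Lambda$ REs have load at most $m$. Then $m\le3L$. Call an RE *regular* if:

- its load lies between $\max\{m,\sqrt\Lambda\}$ and $\Lambda^2$;
- all its users are typical;
- it receives at most $Q$ probes, with $Q$ as in (1);
- the conclusion of Theorem IV.3 holds for its first $Q$ probes.

Theorem IV.3 applies to each RE, since the gains on the other REs can be treated as private randomness. By Markov's inequality, w.h.p. only $o(K)$ REs violate the last condition. The choice of $m$, Lemma III.4 and (1) then show that only $o(K)$ REs of load at least $\sqrt\Lambda$ are not regular. By Lemma III.3, all irregular REs together contribute $o(1)$ to $\bar R$.

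Let $n$ be on a regular RE of load $s$, and suppose that $d_n+c_n<1-\varepsilon_0$. Put
$$x=g_{n,a_n},\qquad y=(1-\varepsilon)^2\min\{1,\ I_{n,a_n}/(s-1)\}.$$
We have $m\le s$, and $\psi(\theta z)\le\psi(z)-\ln\theta$ for $\theta\le1$. Hence
$$x+m\psi(y)\le(d_n+c_n+o(1))\Lambda+12\varepsilon L\le(1-\varepsilon_0/2)\Lambda .$$
Since $n$ is typical, another RE offers a larger direct gain and an interference below $my\le(1-\varepsilon)I_{n,a_n}$. This contradicts Definitions III.1 and III.2.

So all users on a regular RE have $d_n+c_n\ge1-\varepsilon_0$. Theorem IV.3 and Lemma III.3 now give, on each regular RE,
$$\sum_n(d_n+c_n)\le(1+o(1))s,\qquad\sum_nc_n\le(\tau+\eta+o(1))s .$$
Put $(\alpha_n,\beta_n)=\frac{\Lambda}{s-1}(d_n,c_n)$ for users on regular REs, and $(\alpha_n,\beta_n)=(0,0)$ for the others. The averages over all $N$ users satisfy
$$\bar\alpha+\bar\beta\le\frac{1+o(1)}\ell,\qquad\bar\beta\le\frac{\tau+\eta+o(1)}\ell .$$
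By (4), Jensen's inequality and the monotonicity properties of $\rho$,
$$\bar R\le\rho(\bar\alpha,\bar\beta)+o(1)\le F(\min\{1,\tau+\eta\})+o(1).\qquad∎$$

### B. Proof of Achievability

Consider any $\varepsilon$-PNE of the M-FSIG. At least $K/\Lambda$ REs have load at most $m=\lceil(1+2/\Lambda)L\rceil$. Apply Lemma III.4 with $x=\ln(2K/M)$ and $m\psi(y)=\Lambda-8\ln\Lambda-x$, so that $y\to\mu(\sigma/\ell)$.

By (5), every typical user has another RE in its list with interference below $my$. Its own interference is therefore at most $my/(1-\varepsilon)$. Its direct gain is at least $(1-\sigma-o(1))\Lambda$, again by (5). By (3), its rate is at least $F(\sigma)+\ln(1-\varepsilon)-o(1)$. Since $F(\sigma)=F(\tau)$ and $-\ln(1-\varepsilon)<2\varepsilon$, the bound on $\bar R$ follows.

It remains to reach an equilibrium. The bipartite graph joining users to their lists has maximum degree at most $2ML\le K^\tau$ w.h.p. By König's theorem, the edges of a bipartite graph of maximum degree $\Delta$ split into $\Delta$ matchings. Use one matching in each round.

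Every measurement is then a single gain. The coordinator thus learns $G_{m,n,k}$ for all $m,n$ and all $k$ in the list of $m$. These gains determine the set of $\varepsilon$-PNE, which is nonempty by Theorem IV.4. The coordinator finds one by exhaustive search. ∎

## V. Equilibria Are Suboptimal Below the Critical Coherence Time

An equilibrium requires a user to be content after all other users have arrived. Dropping this requirement allows a higher rate.

For $t\in[0,1]$ and $y\ge0$, let $r(t,y)\ge0$ solve
$$t\,r+(1-t)(e^r-1)=y. \tag{6}$$
The function $r$ is nondecreasing in $t$. As a function of $y$ it is concave, increasing and 1-Lipschitz. Define
$$C_0(\ell)=\int_0^1r(t,1/\ell)\,dt=\ln\Big(1+\frac1\ell\Big)+\int_{\ln(1+1/\ell)}^{1/\ell}\frac{1/\ell-z}{e^z-1-z}\,dz .$$
The second form follows by solving (6) for $t$. It shows that $F(0)<C_0(\ell)<1/\ell$.

---

**Algorithm 1: Single Entry with Anticipated Interference**

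*Parameters.* Users know $K$ and $L$ and share a round counter. Put $T=\lceil\Lambda^2\rceil$ and $t_i=i/T$. Define $\gamma_i$ by $\ln(1+\gamma_i)=r\big(t_i,(\Lambda-\sqrt\Lambda)/L\big)$.

Each user $n$ acts independently as follows.

1. Draw $i$ uniformly from $\{0,\dots,T-1\}$ and stay silent before round $i$.
2. Let $I_{n,k}$ be the interference sensed in round $i-1$, or zero if $i=0$. Choose uniformly among the REs with
$$g_{n,k}\ge\gamma_i\big(I_{n,k}+(1-t_i)L\big).$$
If there is none, remain silent.
3. Transmit on the chosen RE from round $i$ on, and never move.

---

The term $(1-t_i)L$ stands for the interference of the users that have not yet entered.

**Theorem V.1 (Fast Protocols Main Theorem).** In the model of Section II:

1. Every protocol with $K^{o(1)}$ rounds has $\bar R\le C_0(\ell)+o(1)$ w.h.p.
2. Algorithm 1 has $\bar R\ge C_0(\ell)-o(1)$ w.h.p.

*Proof.* See Appendix D. ∎

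Thus, on this time scale, communication between users does not increase the asymptotic mean rate. The advantage over equilibria persists up to the critical exponent.

**Theorem V.2.** For every $\tau\in(0,\tau^*)$ there are an $\eta>0$ and a coordinated protocol with at most $K^\tau$ rounds that has $\bar R\ge F(\tau)+\eta$ w.h.p.

*Proof.* See Appendix E. ∎

## VI. Conclusion

In the dense i.i.d. Rayleigh network, the value of utility design depends on the coherence time. With $K^\tau$ rounds and $\tau\ge\tau^*$, the approximate equilibria of the M-FSIG are reachable and approach the centralized optimum. For $\tau<\tau^*$ the M-FSIG is still the best monotone game, but insisting on an equilibrium loses rate. With $K^{o(1)}$ rounds, one irrevocable choice per user is asymptotically optimal.

Several questions remain open. We have not determined the optimal rate of unrestricted protocols for $0<\tau<\tau^*$. Our protocol for reaching an equilibrium uses a coordinator and exhaustive search, and we prove the existence of approximate equilibria only. The converses do not cover unequal path losses, or pilots sent by receivers over reciprocal channels.

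## Appendix A: Estimates for Exponential Variables

Let $\Gamma_m$ be a sum of $m\ge1$ independent unit exponentials. For $0<y\le1$,
$$\frac{e^{-m\psi(y)}}{e\sqrt m}\le\Pr(\Gamma_m\le my)\le e^{-m\psi(y)}. \tag{7}$$
The upper bound is Chernoff's. The lower bound follows from $\Pr(\Gamma_m\le my)\ge e^{-my}(my)^m/m!$ and $m!\le e\sqrt m\,(m/e)^m$.

Call $X\ge0$ *light* if $\Pr(X\ge x)\le e^{-x}$ for all $x\ge0$. Unit exponentials are light, and so is $m\psi_-(\Gamma_m/m)$ by (7). A light variable has $\mathbb Ee^{(1-1/\Lambda)X}\le\Lambda$. So for $p$ independent light variables,
$$\Pr(X_1+\dots+X_p\ge x)\le\Lambda^pe^{-(1-1/\Lambda)x}. \tag{8}$$

For $0<y\le1$, let $\lambda_y(G)=y^{-1}e^{-G(1/y-1)}$. This is the likelihood ratio of the exponential law of mean $y$ to that of mean one. Under the law of mean $y$,
$$\ln\lambda_y(G)=\psi(y)+(1-y)(1-E),$$
where $E$ is a unit exponential. For $\theta\ge0$ we have $\mathbb Ee^{\theta(1-E)}\le e^{\theta^2/2}$. Hence a sum of independent such terms, with parameters $y_i$, exceeds its mean by $z>0$ with probability at most
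$$e^{-z^2/(2V)}\qquad\text{whenever } V\ge\sum_i(1-y_i)^2. \tag{9}$$
We will also use $(1-y)^2\le2\psi(y)$.

*Proof of Lemma III.3.* For fixed $k$ and $S$, the quantity $\Lambda\sum_{n\in S}(d_n+c_n)$ is a sum of $2s$ independent light variables. By (8), it exceeds $s(\Lambda+2\sqrt\Lambda)$ with probability at most
$$\exp\big(-s(\Lambda+2\sqrt\Lambda-2-2\ln\Lambda)\big).$$
There are at most $KN^s\le\exp\big(s(\sqrt\Lambda+\Lambda+\ln L)\big)$ choices of $k$ and $S$. Summing over $s\ge\sqrt\Lambda$ proves the first claim, and (4) bounds the sum-rate at these loads.

W.h.p. all direct gains are at most $3\Lambda$. An RE of smaller load then carries at most $\sqrt\Lambda\ln(1+3\Lambda/\nu)=o(\Lambda)$. ∎

*Proof of Lemma III.4.* Fix an allocation and a user. Round $x$ and $m\psi(y)$ up to integers. This leaves $O(\Lambda^3)$ triples $(m,x,y)$ to consider.

Fix one triple. By (7), each RE $k\ne a_n$ of load at most $m$ meets both requirements with probability at least $\Lambda^7/K$. These events are independent, and there are at least $K/\Lambda-1$ of them. So the user is atypical with probability at most $e^{-\Lambda^4}$.

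Different users depend on gains into different receivers, so they are independent. A union bound over allocations and sets of users bounds the failure probability by $(K+1)^N2^Ne^{-N\Lambda^2}$, which tends to zero. ∎

## Appendix B: Proof of Theorem IV.3

Put
$$\delta=\eta/20,\qquad\xi=\eta\delta^2/4,\qquad\varepsilon_0=\xi^2/16 .$$
Call $S$ a *violator* if it meets the hypotheses but $\sum_{n\in S}d_n<(1-\tau-\eta)s$, where $s=|S|$. We show that a strategy that finds a violator could also locate a planted one. We then show that a planted violator is too well hidden. All $o(1)$ terms below are uniform over $\sqrt\Lambda\le s\le\Lambda^2$.

**Step 1: Types.** List a violator as $v_1,\dots,v_s$ in order of increasing direct gain. Let $\hat d_j$ be $\min\{d_{v_j},1\}$ rounded down to a multiple of $1/\Lambda$. Put
$$\hat c_j=(1-2\varepsilon_0-\hat d_j)^+,\qquad y_j=\mu\big(\hat c_j\Lambda/(s-1)\big).$$
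Then $d_{v_j}\ge\hat d_j$, $c_{v_j}\ge\hat c_j$ and $\hat c_1\ge\dots\ge\hat c_s$. Writing $\hat c(A)=\sum_{j\in A}\hat c_j$, we also have
$$1-2\varepsilon_0\le\hat d_j+\hat c_j\le1,\qquad\hat c([s])\ge(\tau+\eta-\delta)s. \tag{10}$$

Let $h=\lceil\delta s\rceil$ and $b=\lceil\delta^2s\rceil$. Let $B\subset[h]$ index the first $b$ users to be probed among $v_1,\dots,v_h$, and put $D=[h]\setminus B$. The *type* of the violator is $(s,(\hat d_j)_j,B)$. For each $s$ there are $K^{o(s)}$ types. Fix one.

Partition the users at random into classes $V_1,\dots,V_s$ of sizes $\lfloor N/s\rfloor$ or $\lceil N/s\rceil$. A given tuple of distinct users lies in $\mathcal V=V_1\times\dots\times V_s$ with probability at least $(2s)^{-s}=K^{-o(s)}$. It therefore suffices to prove, for each fixed partition,
$$\Pr(\text{some }v\in\mathcal V\text{ is a violator of this type})\le K^{-(\xi^2/8-o(1))s}. \tag{11}$$
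Summing over types and over $s\ge\sqrt\Lambda$ then proves the theorem. Note that $|V_j|=K^{1+o(1)}$.

**Step 2: Planting.** For $v\in\mathcal V$, define a law $P_v$ by two changes to the true law:

- the direct gain of $v_j$ is increased by $\hat d_j\Lambda$;
- for $i\ne j$, the gain from $v_i$ to $v_j$ has mean $y_j$.

Suppose $v$ is a violator of the fixed type. Its $j$-th direct gain contributes $K^{\hat d_j}$ to the likelihood ratio of $P_v$. The gains into $v_j$ contribute at least $K^{\hat c_j}$, because their sum is at most $(s-1)y_j$ whenever $\hat c_j>0$. By (10), the likelihood ratio is at least $K^{(1-2\varepsilon_0)s}$.

Let $H_v$ be the event that all $v_j$ with $j\in B$ are probed before any $v_j$ with $j\in D$ is probed. The left side of (11) is at most
$$K^{-(1-2\varepsilon_0)s}\sum_{v\in\mathcal V}P_v(H_v)=K^{(2\varepsilon_0+o(1))s}\cdot\frac1{|\mathcal V|}\sum_{v\in\mathcal V}P_v(H_v). \tag{12}$$

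The event $H_v$ does not depend on the rows of the users $v_i$ with $i\in D$. Let $P'_v$ be $P_v$ with these rows restored to mean one. Then $P_v(H_v)=P'_v(H_v)$.

**Step 3: Truncation.** Let $Z_v$ be the likelihood ratio of $P'_v$. For $A\subseteq[s]$, let $Z_{v,A}$ be the product of its factors that involve only users $v_j$ with $j\in A$. Put
$$x_A=1-\frac{|A\setminus D|}{s}.$$
Under $P'_v$, the mean of $\ln Z_{v,A}$ is at most
$$\Lambda\sum_{j\in A}\Big(\hat d_j+\hat c_j\frac{|A\setminus D|}{s-1}\Big)\le\Lambda\big(|A|-x_A\hat c(A)+2\big).$$
Let $\mathcal T_v$ be the event that
$$Z_{v,A}\le K^{|A|-x_A\hat c(A)+\xi s+2}\qquad\text{for all }A\subseteq[s].$$
The factors from direct gains are constant under $P'_v$. For the other factors, $\sum_j(s-1)(1-y_j)^2\le2\Lambda\hat c([s])\le2s\Lambda$. So (9) gives
$$P'_v(\mathcal T_v^c)\le2^sK^{-\xi^2s/4}. \tag{13}$$

**Step 4: An inequality for overlaps.** We claim that
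$$x_A\hat c(A)\ge(\tau+\eta/2)\,b\qquad\text{whenever }A\supseteq B. \tag{14}$$
We always have $x_A\ge|D|/s\ge\delta/2$. If $\hat c(A)\ge4b/\delta$, the left side is at least $2b$ and the claim holds.

Otherwise $\hat c(A)\le5\delta s$. At most $x_As$ indices lie outside $A$, and those that also lie outside $[h]$ have $\hat c_j\le\hat c_h$. By (10),
$$(\tau+\eta-\delta)s\le\hat c(A)+h+\hat c_hx_As\le7\delta s+\hat c_hx_As .$$
Thus $\hat c_hx_A\ge\tau+\eta/2$. Since $B\subseteq A\cap[h]$, we have $\hat c(A)\ge b\,\hat c_h$, and (14) follows.

**Step 5: The planted users cannot be located.** For $w\in\prod_{j\in B}V_j$ put
$$Y_w=\frac1{|\mathcal V|}\sum_{v:\ v_B=w}Z_v\mathbf 1_{\mathcal T_v}.$$
At most $Q^b$ tuples $w$ consist of probed users. By the Cauchy–Schwarz inequality, with expectations under the true law,
$$\frac1{|\mathcal V|}\sum_vP'_v(H_v\cap\mathcal T_v)\le\mathbb E\sum_{w\text{ probed}}Y_w\le\Big(Q^b\sum_w\mathbb EY_w^2\Big)^{1/2}. \tag{15}$$

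Suppose $v$ and $v'$ agree exactly on $A$. Then $Z_{v,A}$ consists of the factors that $Z_v$ and $Z_{v'}$ share. Removing one copy of it from $Z_vZ_{v'}$ leaves a product of likelihood ratios of distinct gains, which has mean one. Hence
$$\mathbb E\big[Z_vZ_{v'}\mathbf 1_{\mathcal T_v}\big]\le K^{|A|-x_A\hat c(A)+\xi s+2}.$$
The fraction of pairs $(v,v')$ that agree on $A$ is $K^{-|A|+o(s)}$. Summing over $A\supseteq B$ and using (14),
$$\sum_w\mathbb EY_w^2\le K^{-(\tau+\eta/2)b+(\xi+o(1))s}.$$

Since $\eta b/2\ge2\xi s$, the right side of (15) is at most $K^{-(\xi/2-o(1))s}$. Together with (13), this bounds the average in (12) by $K^{-(\xi^2/4-o(1))s}$. As $2\varepsilon_0=\xi^2/8$, we obtain (11). ∎

## Appendix C: Existence of Equilibria in the M-FSIG

We prove Theorem IV.4. The first stage gives each RE a set of users that interfere little with each other and attract no one else. The second stage places the remaining users.

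**Parameters.** Put $\mu_0=\mu(\sigma/\ell)$. Choose $\eta\in(0,\sigma)$ so small that
$$\mu_+:=\mu\Big(\frac{\sigma-\eta}\ell\Big)\le(1+\varepsilon/4)\mu_0,\qquad\mu_-:=\mu\Big(\frac{\sigma+2\eta}\ell\Big)\ge(1-\varepsilon/4)\mu_0 .$$
Choose a constant $C$ with $(1-e^{-C})^{3L}\ge K^{-\eta/2}$ for large $K$. Then choose $\delta\le\varepsilon/8$ so small that $4\delta C\le\varepsilon\mu_0/4$ and that $s=\lfloor(1-\delta)L\rfloor$ satisfies $s\psi(\mu_-)\ge(\sigma+\eta)\Lambda$ for large $K$.

User $n$ is in the *pool* of RE $k$ if $g_{n,k}\ge\ln(4K/M)$. It *watches* $k$ if $g_{n,k}\ge\ln(K/(2M))$. A set $S$ of $s$ users *attracts* $n\notin S$ on $k$ if $n$ watches $k$ and $I_n(S)<s\mu_-$. By (7), a fixed set attracts a given watcher with probability at most $K^{-\sigma-\eta}$.

**Stage 1.** Process the REs in order. On RE $k$ we seek a set $S_k$ of $s$ unassigned pool users that attracts no one and satisfies
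$$I_n(S_k)\le s\mu_+\qquad\text{for all }n\in S_k. \tag{16}$$

At least $\delta N$ users are unassigned, and the gains on $k$ are independent of the past. With probability $1-o(1/K)$, RE $k$ has at most $3ML$ watchers and at least $\delta ML/8$ unassigned pool users. Condition on such direct gains. Split these pool users into $J=\lceil\Lambda\rceil$ groups of nearly equal size $K^{\sigma+o(1)}$.

We first show that, with probability $1-o(1)$, a given group contains a set that satisfies (16) and attracts no one in the group. Let $p$ be the size of the group, and put $y=\mu((\sigma-\eta/2)/\ell)<\mu_+$. For a subset $A$ of the group let
$$Z_A=\prod_{m,n\in A,\ m\ne n}\lambda_y(G_{m,n,k}).$$
For an $s$-subset $S$, let $\mathcal G_S$ be the event that $S$ satisfies (16), attracts no one in the group, and has $Z_A\le K^{(\sigma-\eta/4)|A|}$ for all $A\subseteq S$.

Under the law with density $Z_S$, the gains inside $S$ have mean $y$ and all others have mean one. The first requirement then fails with probability at most $se^{-\Omega(s)}$, and the second with probability at most $3ML\,K^{-\sigma-\eta}$. The mean of $\ln Z_A$ is at most $|A|(\sigma-\eta/2)\Lambda$. So by (9) with $V=|A|^2$, the third fails with probability at most $2^se^{-\eta^2\Lambda^2/32}$.

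Let $X$ be the average of $Z_S\mathbf 1_{\mathcal G_S}$ over all $s$-subsets. We have shown that $\mathbb EX=1-o(1)$. If $|S\cap S'|=j$, then $Z_SZ_{S'}/Z_{S\cap S'}$ has mean one, so
$$\mathbb E\big[Z_SZ_{S'}\mathbf 1_{\mathcal G_S}\big]\le K^{(\sigma-\eta/4)j}.$$
Therefore
$$\mathbb EX^2\le\sum_{j\ge0}\Big(\frac{s^2}{p}\Big)^jK^{(\sigma-\eta/4)j}=1+o(1),$$
and $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2=1-o(1)$.

In each group that has such a set, select one using only the gains inside the group. Call it a *candidate*. Its gains to users outside the group have not been examined, so it attracts none of them with probability $1-o(1)$.

Different groups use different rows, so the $J$ trials are independent. All of them fail with probability at most $10^{-J}=o(1/K)$. Let $S_k$ be the first candidate that attracts no one. W.h.p. Stage 1 succeeds on every RE.

**Stage 2.** The outcome of Stage 1 is determined by the following data on each RE:

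- its pool;
- the cross gains inside the pool;
- for each user outside the pool, which candidates attract it.

Condition on these data. Call RE $k$ *open* for $n$ if $n$ is outside its pool and no candidate on $k$ attracts $n$. A user watches every RE that is not open for it, so w.h.p. each user has at most $3M=o(K)$ such REs.

For an open pair $(n,k)$, consider $g_{n,k}$ together with the gains from the candidates to $n$. These vectors are independent across open pairs. Each has its original law conditioned on the pair being open. The rows of users outside the pool are not affected by the conditioning.

Insert the remaining users, at most $\delta N+K$ of them, one at a time. When user $n$ is inserted, at least $K/3$ REs are open for it and have received fewer than $3\delta L$ inserted users. Such an RE $k$ is *acceptable* if:

1. $\ln(2K/M)\le g_{n,k}<\ln(4K/M)$ and $I_n(S_k)\le s\mu_+$;
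2. every gain from $n$ to a current user of $k$, and from an inserted user of $k$ to $n$, is at most $C$.

The second condition involves at most $3L$ gains, none of which has been examined. So these REs are acceptable independently, each with probability at least
$$\frac M{4K}\Big[\Pr(\Gamma_s\le s\mu_+)-J\Pr(\Gamma_s<s\mu_-)\Big]K^{-\eta/2}\ge K^{-1+\eta/2-o(1)}.$$
An insertion thus fails with probability at most $\exp(-K^{\eta/3})$. W.h.p. every user is placed on an acceptable RE.

**Verification.** Each RE receives at most $4\delta L$ inserted users, so its load is at most $(1+\varepsilon)L$. Each user has direct gain at least $\ln(2K/M)$, so by (5) it is on an RE of its list. Its interference is at most
$$s\mu_++4\delta LC\le(1+\varepsilon/2)L\mu_0 .$$
The user watches every other RE $k$ of its list and is not attracted by $S_k$. It therefore senses there at least $s\mu_-\ge(1-\varepsilon/2)L\mu_0$. Since $(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2$, the allocation is an $\varepsilon$-PNE. ∎

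## Appendix D: Proof of Theorem V.1

### A. Converse

Put $\Phi(x)=xC_0(x)$ and $\Phi(0)=0$. Since $r(t,\cdot)$ is concave and vanishes at zero, $\Phi$ is concave and nondecreasing. Here $Q=K^{o(1)}$ by (1). Fix $\delta\in(0,1/3)$ and an RE.

Let $v_1,\dots,v_Q$ be the first $Q$ users probed on this RE, with arbitrary probes added if there are fewer. Let $G_{i,n}$ be the gain from $v_i$ to $n$, with an independent dummy value when $n=v_i$. Each row is chosen before it is seen. So the $Q\times N$ array $(G_{i,n})$ is i.i.d. and independent of the direct gains $g_n$. For the same reason, the entries $G_{i,v_j}$ with $j<i$ are i.i.d. unit exponentials.

Fix indices $i_1<\dots<i_s$ with $s\ge\sqrt\Lambda$. Call a position $j$ *early* if $j\le(1-\delta)s$. Put $f_j=s-j$ for early positions and $f_j=0$ for the others. For any user $n$ define
$$\gamma_{j,n}=\frac{g_n}{f_j+\sum_{j'<j}G_{i_{j'},n}},\qquad X_{j,n}=(j-1)\ln(1+\gamma_{j,n})+f_j\gamma_{j,n}.$$
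We have $\Pr(\gamma_{j,n}\ge\gamma)=(1+\gamma)^{-(j-1)}e^{-f_j\gamma}$. So $X_{j,n}$ is a unit exponential, and variables belonging to distinct users are independent.

For early $j$ also define
$$U_j=\sum_{j'>j}G_{i_{j'},v_{i_j}},\qquad Y_j=f_j\,\psi_-(U_j/f_j).$$
Here $U_j$ is the interference that $v_{i_j}$ receives from the later users. The $Y_j$ are independent and light. Write $\gamma_j$ and $X_j$ for the values at $n=v_{i_j}$.

Let $\theta=2\ln(2eQL\Lambda)/(\Lambda-1)$, which is $o(1)$. We claim that with probability $1-o(1)$, every index set satisfies
$$\sum_{j\text{ early}}Y_j\le\theta s\Lambda,\qquad\sum_j(X_j-\Lambda)^+\le\theta s\Lambda. \tag{17}$$
The first bound follows from (8) and a union bound over the $Q^s$ index sets. If the second fails, there are a set $D\subseteq[s]$ and distinct users $(n_j)_{j\in D}$ with $\sum_{j\in D}X_{j,n_j}\ge(|D|+\theta s)\Lambda$. Apply (8) and sum over index sets, sets $D$ and the $N^{|D|}$ choices of users. The total is at most
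$$(2eQL\Lambda)^se^{-\theta s(\Lambda-1)}=(2eQL\Lambda)^{-s}.$$
Summing over $s$ proves the claim.

Now suppose that $v_{i_1},\dots,v_{i_s}$ are the final users of the RE. A position that is not early has rate at most $X_j/(j-1)\le2X_j/s$. By (17), these positions contribute at most $(2\delta+o(1))\Lambda$.

An early position has rate at most $\ln(1+\gamma_j)+z_j$, where $z_j=\max\{0,\ln(f_j/U_j)\}$. For all $z\ge0$ we have $z\le\delta+(3/\delta)\psi(e^{-z})$. Since $\psi(e^{-z_j})=Y_j/f_j$ and $f_j\ge\delta s$,
$$\sum_{j\text{ early}}z_j\le\delta s+3\theta\Lambda/\delta^2 .$$
By (6) and the Lipschitz property of $r$,
$$\ln(1+\gamma_j)=r\Big(\frac{j-1}{s-1},\frac{X_j}{s-1}\Big)\le r\Big(\frac{j-1}{s-1},\frac\Lambda{s-1}\Big)+\frac{(X_j-\Lambda)^+}{s-1}.$$
As $r$ is nondecreasing in $t$, the first terms on the right sum to at most $\Lambda\Phi((s-1)/\Lambda)$. The second terms sum to $o(\Lambda)$. So the RE carries at most
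$$\Lambda\Phi(s/\Lambda)+\delta s+(2\delta+o(1))\Lambda .$$

W.h.p. only $o(K)$ REs receive more than $Q$ probes or violate (17). By Lemma III.3, these REs and those of load below $\sqrt\Lambda$ contribute $o(1)$ to $\bar R$. Summing over the other REs and applying Jensen's inequality to $\Phi$ gives
$$\bar R\le C_0(\ell)+\delta(1+2/\ell)+o(1).$$
Since $\delta$ is arbitrary, the converse follows. ∎

### B. Analysis of Algorithm 1

The main difficulty is that users entering together might crowd onto the few lightest REs. We control this with an exponential potential, a standard device in balanced allocation [12].

Write $t(n)=t_i$ if user $n$ enters in round $i$. W.h.p. the entry rounds have the following properties, and we condition on them:

- each round has at most $2N/T$ entrants;
- at most $K(t_iL+1)$ users enter before round $i$;
- $\sum_nt(n)=(1/2+o(1))N$, and the empirical law of $t(n)$ tends to the uniform law.

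The $\gamma_i$, $0\le i\le T$, increase with $i$ and lie between two positive constants. Let $s_k(i)$ be the load of RE $k$ before round $i$. Put
$$W_i=\sum_k(1+\gamma_i)^{-s_k(i)},\qquad\pi_k=\frac{(1+\gamma_i)^{-s_k(i)}}{W_i}.$$
By convexity,
$$W_i\ge K(1+\gamma_i)^{-t_iL-1}. \tag{18}$$

**Choice probabilities.** Each decision depends only on earlier choices and on gains into the deciding user's own receiver. Given the earlier choices, the entrants of round $i$ therefore act independently. For each entrant the REs qualify independently, RE $k$ with probability
$$q_k=e^{-\gamma_i(1-t_i)L}(1+\gamma_i)^{-s_k(i)} .$$
By (18) and the definition of $\gamma_i$, the sum $q=\sum_kq_k$ is at least $e^{\sqrt\Lambda}/(1+\gamma_i)$. So a user stays silent with probability $o(1)$.

An entrant chooses $k$ with probability $p_k=q_k\,\mathbb E[1/(1+X)]$, where $X$ counts the other qualifying REs. We have
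$$\frac1{1+q}\le\mathbb E\frac1{1+X}=\int_0^1\mathbb Ez^X\,dz\le\int_0^1e^{-(1-z)(q-1)}dz\le\frac1{q-1}.$$
Hence $\pi_k/2\le p_k\le2\pi_k$. By (18), the entrant chooses an RE with $s_k(i)>t_iL+\sqrt\Lambda$ with probability at most $2(1+\gamma_i)^{1-\sqrt\Lambda}=o(1)$.

**Collisions.** A user *collides* if another entrant of its round chooses the same RE. Let $\chi_i$ be the probability that a given entrant of round $i$ collides. Let $E_k$ be the event that some entrant of round $i$ chooses $k$. For a constant $\kappa>0$,
$$W_{i+1}\le W_i\Big(1-\kappa\sum_k\pi_k\mathbf 1_{E_k}\Big).$$
Given the earlier choices, an entrant collides with probability at most $\sum_kp_k\Pr(E_k)$. Therefore
$$\mathbb E[\ln W_i-\ln W_{i+1}]\ge\kappa\chi_i/2 .$$
By (18), $\ln W_0-\ln W_T=O(\Lambda)$. So $\sum_i\chi_i=O(\Lambda)$, and the expected number of colliding users is $O(N\Lambda/T)=o(N)$.

**Later arrivals.** Call user $n$ *normal* if it is active, does not collide, and finds a load of at most $t(n)L+\sqrt\Lambda$ on entry. W.h.p. all but $o(N)$ users are normal.

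The normal users of RE $k$ find distinct loads, so their number $m_k$ is at most $L+\sqrt\Lambda+1$. Let $w_k$ be the number of other users on $k$. For a normal user $n$, let $j_n$ count the normal users that entered its RE before it. Put
$$\Delta_n=t(n)L+\sqrt\Lambda-j_n\ge0 .$$
By convexity, $\sum_nj_n=\sum_k\binom{m_k}2\ge(1/2-o(1))NL$. Hence $\sum_n\Delta_n=o(NL)$.

The number of users that join a normal user $n$ on RE $k$ after its entry is at most
$$m_k-1-j_n+w_k\le(1-t(n))L+\Delta_n+w_k .$$
Also $\sum_km_kw_k=o(NL)$. So all but $o(N)$ users are joined by at most $(1-t(n))L+o(L)$ later users.

The gains from these later users into receiver $n$ influence no decision. By Chebyshev's inequality, their sum is at most $(1-t(n))L+o(L)$ for all but $o(N)$ users, w.h.p. Fix $\delta>0$. By Step 2 of the algorithm, each such user with $t(n)\le1-\delta$ has rate at least $r(t(n),1/\ell)-o(1)$. Averaging over users and letting $\delta\to0$ gives $\bar R\ge C_0(\ell)-o(1)$. ∎

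## Appendix E: Proof of Theorem V.2

Put $\alpha=(1-\tau)/\ell$ and $\beta=\tau/\ell$. Fix a small $\delta>0$, and then $0<\varepsilon<\min\{\delta,\tau/2\}$. Call $\lfloor(1-\delta)N\rfloor$ fixed users *incumbents* and the others *latecomers*. Let $\mu_1=\mu(\beta/(1-\delta))$.

**Incumbents.** Apply Theorem IV.4 to the incumbents alone, with $M=\lfloor K^\tau/(4L)\rfloor$. As in Section IV-B, the coordinator finds such an allocation in at most $K^\tau/2$ rounds. Its sets $S_k$ have size at most $(1+\varepsilon)(1-\delta)L\le L$. Each incumbent has direct gain at least $(\alpha-o(1))L$ and interference at most $(1+\varepsilon)(1-\delta)L\mu_1$. No gain involving a latecomer has been used.

**Latecomers.** Let the incumbents transmit for one round. A pair $(n,k)$, with $n$ a latecomer, is *promising* if
$$g_{n,k}\ge(1-e^{-\alpha})L,\qquad I_n(S_k)\le e^{-\alpha}L .$$
Since $1-e^{-\alpha}+\psi(e^{-\alpha})=\alpha$, bound (7) shows that this has probability at least $K^{\tau-1-o(1)}$.

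Thin the promising pairs at random, so that every pair is retained independently with probability exactly $K^{\tau-1-\varepsilon}$. W.h.p. the retained pairs form a bipartite graph of maximum degree at most $K^{\tau-\varepsilon/2}$. Probe them in that many rounds, using König's theorem. The total number of rounds is below $K^\tau$.

A retained pair is *quiet* if
$$\sum_{m\in S_k}G_{n,m,k}\le|S_k|\,\mu_2,\qquad\mu_2=\mu\Big(\frac{\tau-2\varepsilon}{(1+\varepsilon)(1-\delta)\ell}\Big).$$
By (7), pairs are retained and quiet independently, each with probability at least $K^{-1+\varepsilon/2}$.

Place the latecomers one at a time, each on an RE that is quiet for it and has fewer than $(1+\varepsilon)\delta L$ latecomers. At least $\varepsilon K/3$ REs always have room, so w.h.p. every placement succeeds.

**Rates.** As $\varepsilon\to0$ we have $\mu_2\to\mu_1$. Up to errors that vanish relative to $L$ as $K\to\infty$ and then $\varepsilon\to0$, the mean interference of an incumbent is therefore at most $\mu_1L$. That of a latecomer is at most $(e^{-\alpha}+\delta)L$, because the gains between latecomers influenced no decision.

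The rate is convex in the interference. So, up to an error that vanishes in the same limits, $\bar R$ is at least
$$(1-\delta)\ln\Big(1+\frac\alpha{\mu_1}\Big)+\delta\ln\frac{1+\delta}{e^{-\alpha}+\delta}. \tag{19}$$

Since $\tau<\tau^*$, we have $\alpha+\mu_1>1$ for small $\delta$. By (2) and the monotonicity of $\rho(\alpha,\beta)-\beta$,
$$\ln\Big(1+\frac\alpha{\mu_1}\Big)=\rho\Big(\alpha,\frac\beta{1-\delta}\Big)\ge F(\tau)+\frac{\delta\beta}{1-\delta}.$$
The second term of (19) is $\delta\alpha-O(\delta^2)$. As $\alpha+\beta=1/\ell$, expression (19) is at least
$$F(\tau)+\delta\Big(\frac1\ell-F(\tau)\Big)-O(\delta^2).$$
This exceeds $F(\tau)$ for small $\delta$, because $F(\tau)<1/\ell$. Taking $\varepsilon$ small enough completes the proof. ∎
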